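# One Shot Suffices: Identifiable Latent Dynamics from Two Unlabeled Trajectories per Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot models of latent dynamics $\mathbf z_t=\mathcal F(\mathbf z_{t-1};\mathbf c)$ replace environment labels with context trajectories. Their identifiability theory nevertheless treats the context as a label. It assumes that $\mathbf c\in\mathbb R^d$ is exactly a factorized Gaussian given the context, and it compares the query distributions under $2d+1$ fixed contexts. We prove identifiability when the environment is hidden. Each environment has its own factorized Gaussian law for $\mathbf c$. Environments follow an unknown distribution, discrete or continuous, with variances bounded away from zero. Under the usual variability condition, the joint law of **one context trajectory and one query** identifies $d$, the distribution of environments, and $\mathbf c$ up to permutation, scaling and translation. The mixing functions need only be injective and measurable, and one shot is optimal. Among models of the correct dimension, and with no variability assumption, one shot identifies $\mathbf c$ if and only if labels do.

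## 1 Introduction

A latent dynamics model explains a time series $\mathbf x_{0:T}$ through states $\mathbf z_t$, an emission function $\mathbf g$, and a transition function $\mathcal F$ modulated by an environment variable $\mathbf c$. To read a learned $\hat{\mathbf c}$ as a set of physical parameters, one must know that the data determine $\mathbf c$. We ask how many trajectories from each environment this takes.

**Identifiability from fixed contexts:** The main theorem of Meta-iLaD (Ye et al., 2026, Theorem 1) identifies $\mathbf c$ up to permutation, scaling and translation. It assumes that $p(\mathbf c\mid\mathbf u)$ is a factorized Gaussian for each context set $\mathbf u$, and that $2d+1$ contexts have affinely independent natural parameters. Its proof is the one for an observed label (Khemakhem et al., 2020; Sorrenson et al., 2020). It does not use the fact that $\mathbf u$ consists of trajectories.

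**Identifiability from sampled contexts:** A few sampled trajectories leave their environment uncertain. The law of $\mathbf c$ given such a context is a mixture of Gaussians, in general neither Gaussian nor factorized. In fact, the hypotheses above cannot all hold when contexts carry independent Gaussian observation noise (Proposition 2). For mixtures, log-likelihood ratios are no longer quadratic in $\mathbf c$, so the labeled proof does not apply.

**Contribution:** We treat the context and the query as exchangeable draws from a hidden environment.

- **One shot suffices.** Theorem 1 obtains the conclusion of Ye et al. from the law of two unlabeled trajectories. Their theorem follows from the special case of finitely many environments. The competing model may have any dimension and any distribution of environments.
- **One shot is as good as labels.** In the correct dimension, Theorem 2 recovers the distribution of the environment-level laws under a weaker rank condition. Without that condition, labels fail too. The two notions of identifiability therefore coincide (Corollary 2).
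- **One shot is necessary.** With no context, $\mathbf c$ is never identifiable in this class (Proposition 1).

## 2 Related Works

### 2.1 Identifiability with Observed Environments

**Auxiliary variables.** Hyvärinen et al. (2019) and Khemakhem et al. (2020) identify latent variables by comparing their laws across observed labels. Sorrenson et al. (2020) treat Gaussians of unknown dimension, Yao et al. (2022) treat latent dynamics, and Buchholz et al. (2023) treat Gaussian interventions. Ye et al. (2024, 2026) use a context set as the auxiliary variable. Smith (2026) weakens the rank condition for grouped Gaussian views, using the laws conditional on each instance and its recorded augmentation strength.

**Position of our work.** These results assume that two models agree environment by environment. We assume only that they agree on pairs of trajectories, averaged over environments, and we deduce the stronger agreement.

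### 2.2 Identifiability with Hidden Environments

**Nonlinear mixing without labels.** Known results use finitely many hidden Markov states (Hälvä & Hyvärinen, 2020), piecewise affine mixing (Kivva et al., 2022; Wu, 2026), or pairs whose coordinate processes are mutually independent (Hyvärinen & Morioka, 2017). Two views sharing an identical latent identify it up to an arbitrary invertible map (von Kügelgen et al., 2021). Sahani (2026) proves affine identifiability from at least three views when the recognition distributions lie in an exponential family.

**Grouped samples.** Nonparametric mixture results use finitely many components (Allman et al., 2009; Vandermeulen & Scott, 2019), or three measurements with an injective mixing operator (Hu & Schennach, 2008). The Gaussian location-scale mixing operator is not injective on parameter sets with interior (Nguyen & Nguyen, 2026).

**Position of our work.** We use two samples. The environments may form a continuum, and their means and variances may be dependent across coordinates. To our knowledge, no earlier result covers this setting under general injective mixing.

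## 3 Identifiable Latent Dynamics from One Shot

### 3.1 Construction of the Few-Shot Model

**Hidden environment.** An environment is a pair $e=(\boldsymbol\mu,\boldsymbol\sigma)\in\mathbb R^d\times(0,\infty)^d$, drawn from a Borel probability measure $\Pi$. The density of $\mathcal N(\boldsymbol\mu,\operatorname{diag}\boldsymbol\sigma^2)$ is

$$\varphi_e(\mathbf c)=\varphi_e(0)\exp\langle\boldsymbol\lambda(e),\mathbf T(\mathbf c)\rangle,\qquad \mathbf T(\mathbf c)=(c_i,c_i^2)_{i\le d},\quad \boldsymbol\lambda(e)=\Big(\frac{\mu_i}{\sigma_i^2},-\frac1{2\sigma_i^2}\Big)_{i\le d}.$$

**Trajectories.** Given $e$, each trajectory is generated independently by

$$\mathbf c\sim\varphi_e,\qquad \mathbf z_0\sim\kappa(\cdot\mid\mathbf c),\qquad \mathbf z_t=\mathcal F(\mathbf z_{t-1};\mathbf c),\qquad \mathbf x_{0:T}=\mathbf F(\mathbf z_0,\mathbf c)+\boldsymbol\epsilon .$$

Here $\mathbf F(\mathbf z_0,\mathbf c)=(\mathbf g(\mathbf z_0),\dots,\mathbf g(\mathbf z_T))$, and the noise $\boldsymbol\epsilon$ is independent of everything else. The kernel $\kappa$ is arbitrary, so the initial state may depend on $\mathbf c$. Let $P_e$ be the law of the noiseless trajectory $\mathbf F(\mathbf z_0,\mathbf c)$ in environment $e$.

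The **$k$-shot law** is the joint law of $k$ contexts and one query from the same unobserved environment $e\sim\Pi$.

### 3.2 Identifiability Theory

A competing model has the same form, and we mark its ingredients with hats. Its latent dimensions may differ from the true ones.

**Definition 1:** *Two models are **$k$-shot equivalent** if their $k$-shot laws agree. They are **label-equivalent** if $P_e=\hat P_{\hat e}$ almost surely under some coupling of $\Pi$ and $\hat\Pi$.*

We use the following assumptions.

- **(A1)** Both models have the same noise law, whose characteristic function is nonzero almost everywhere.
- **(A2)** $\mathbf F$ and $\hat{\mathbf F}$ are Borel and injective.
- **(A3)** For some $\sigma_{\min}>0$, we have $\min_i\sigma_i\ge\sigma_{\min}$ for $\Pi$-almost every $e$.
- **(A4)** The support of $\Pi$ contains $2d+1$ environments with affinely independent natural parameters.

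Assumptions (A3) and (A4) concern only the true model. Under (A1), label equivalence implies $k$-shot equivalence for all $k$. Under (A2), both $\mathbf c$ and $\hat{\mathbf c}$ are Borel functions of the noiseless trajectory, by the Lusin–Souslin theorem. We compare them in this sense.

#### 3.2.1 Identifiability of the Environment Variable and the Dynamics

**Theorem 1:** *Assume (A1)–(A4), and let the two models be one-shot equivalent. Then $\hat d\ge d$, and there are an injection $\pi:\{1,\dots,d\}\to\{1,\dots,\hat d\}$ and real numbers $a_i\ne0$ and $b_i$ such that:*

1. *$c_i=a_i\hat c_{\pi(i)}+b_i$ almost surely, for every $i$.*
2. *The means and variances of the other $\hat d-d$ coordinates of $\hat{\mathbf c}$ are constant on $\operatorname{supp}\hat\Pi$.*
3. *The map $\iota(\hat e)=(a_i\hat\mu_{\pi(i)}+b_i,\ |a_i|\hat\sigma_{\pi(i)})_{i\le d}$ is a bijection from $\operatorname{supp}\hat\Pi$ onto $\operatorname{supp}\Pi$. It carries $\hat\Pi$ to $\Pi$, and $\hat P_{\hat e}=P_{\iota(\hat e)}$ on $\operatorname{supp}\hat\Pi$.*

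To recover Theorem 1 and Corollary 1 of Ye et al. (2026), draw a context uniformly from their $\mathbf u_0,\dots,\mathbf u_{2d}$ together with any one further context. Let $\Pi$ and $\hat\Pi$ be the laws of the Gaussian parameters that the two models assign to it. Then (A3) is automatic, and equality of the conditional laws implies one-shot equivalence.

**Corollary 1:** *In the setting of Theorem 1, the models are $k$-shot equivalent for every $k$. If $\mathbf g$ and $\hat{\mathbf g}$ are injective and $\psi=\hat{\mathbf g}^{-1}\circ\mathbf g$, then almost surely $\hat{\mathbf z}_t=\psi(\mathbf z_t)$ and*

$$\hat{\mathcal F}\big(\psi(\mathbf z_{t-1});\hat{\mathbf c}\big)=\psi\Big(\mathcal F\big(\mathbf z_{t-1};(a_i\hat c_{\pi(i)}+b_i)_{i\le d}\big)\Big),\qquad 1\le t\le T .$$

By part 3, labeled results on component-wise recovery of $\mathbf z_t$ can also be applied, under their own hypotheses, with the hidden $e$ as the label.

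#### 3.2.2 Identifiability with Less Variability

The following condition is weaker than (A4). It already holds for $d+1$ environments with generic parameters.

- **(A4′)** At some $\mathbf c$, the vectors $\nabla\log\varphi_e(\mathbf c)-\nabla\log\varphi_{e'}(\mathbf c)$, for $e,e'\in\operatorname{supp}\Pi$, span $\mathbb R^d$.

**Theorem 2:** *Assume (A1)–(A3), (A4′) and $\hat d\le d$. If the models are one-shot equivalent, then $\hat d=d$ and they are label-equivalent.*

**Definition 2:** *The variable $\mathbf c$ is **identifiable from $k$ shots** if part 1 of Theorem 1 holds for every $k$-shot equivalent competitor that has $\hat d=d$ and satisfies (A1)–(A2). Identifiability **from labels** is defined in the same way using label equivalence.*

**Corollary 2:** *Under (A1)–(A3), $\mathbf c$ is identifiable from one shot if and only if it is identifiable from labels.*

#### 3.2.3 Two Impossibility Results

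**Proposition 1:** *Under (A1)–(A3), $\mathbf c$ is not identifiable from zero shots, even when $\Pi$ is known.*

**Proposition 2:** *Let a context be $\mathbf u=\mathbf y+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,s^2I)$, with $s>0$, is independent of $(\mathbf y,\mathbf c)$. If $\mathbf c\mid\mathbf u\sim\mathcal N(\boldsymbol\mu(\mathbf u),\operatorname{diag}\boldsymbol\sigma^2(\mathbf u))$ with positive variances, then $\boldsymbol\sigma$ is constant almost everywhere.*

For such contexts and a continuous encoder, the natural parameters lie in a $d$-dimensional affine space. The variability condition of Ye et al. then fails, whereas Theorem 1 allows this noise.

The proofs are in Appendix A. Equality of one-shot laws gives a Hilbert-space isometry, through which each competing density becomes an entire function of the true $\mathbf c$. This step is modeled on Calabi's (1953) treatment of holomorphic isometries. The main work is to show that these entire functions have no zeros. A growth bound then forces them to be Gaussian.

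## 4 Conclusion and Discussions

Two unlabeled trajectories per environment identify the environment variable whenever labels do, and a single trajectory does not. **Limitations:** The results concern population laws and give no estimation rate. We do not know whether (A3) can be weakened to positivity of the variances. Some variation within environments is needed: if $\boldsymbol\sigma=0$ and $\Pi$ is unrestricted, every Borel bijection of $\mathbf c$ gives an equivalent model. We also do not know whether Theorem 2 extends to $\hat d>d$ without (A4).

## Appendix A: Proof of Identifiability Theory

### A.1 Preliminaries

An entire function $W$, scalar or Hilbert-space valued, has *Gaussian growth* if $\|W(w)\|\le Ce^{C|w|^2}$ for some $C$. We use three classical facts.

- **(F1)** If $W_1=e^fW_0$, where $f$ is entire on $\mathbb C$ and $W_0,W_1\not\equiv0$ are entire of Gaussian growth, then $f$ is a polynomial of degree at most two (Hadamard factorization).
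- **(F2)** If $A,B$ are real symmetric and the eigenvalues of $sA+tB$ are $s\alpha_i+t\beta_i$ for all $s,t$, then $AB=BA$ (Motzkin & Taussky, 1952).
- **(F3)** Let $Q:\mathbb C^d\to\mathbb C^r$ be polynomial of generic rank $d$, and let $V$ be the Zariski closure of its image. Outside a proper algebraic subset, $V$ is smooth and $Q$ is a finite unramified covering over it.

**Lemma 1.** *Let $W:\mathbb C^d\to L^2(\rho)$ be entire of Gaussian growth. There is a jointly measurable version $W_e(w)$ of $W(w)$ such that, for $\rho$-almost every $e$, $W_e$ is entire of Gaussian growth.*

**Proof:** Write $W(w)=\sum_\alpha W_\alpha w^\alpha$. For large $a$, orthogonality of monomials gives

$$\sum_\alpha\|W_\alpha\|^2\frac{\alpha!}{a^{|\alpha|}}=\Big(\frac a\pi\Big)^d\int_{\mathbb C^d}\|W(w)\|^2e^{-a|w|^2}\,dw<\infty .$$

Hence $S(e)=\sum_\alpha|W_\alpha(e)|^2\alpha!/a^{|\alpha|}$ is finite almost everywhere. By Cauchy–Schwarz, $\sum_\alpha|W_\alpha(e)w^\alpha|\le S(e)^{1/2}e^{a|w|^2/2}$. Take $W_e(w)=\sum_\alpha W_\alpha(e)w^\alpha$. ∎

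**Lemma 2** (Liouville). *If $A_1,\dots,A_n$ are germs of algebraic functions of one variable with nonconstant pairwise differences, then $e^{A_1},\dots,e^{A_n}$ are linearly independent over the algebraic functions.*

**Proof:** A nonconstant algebraic $A$ has a pole on its compact Riemann surface. There $e^A$ has an essential singularity, so it is not algebraic. Now divide a shortest relation by its first term to get $1+\sum_{i\ge2}b_ie^{A_i-A_1}=0$. Its derivative is a shorter relation, so every term is constant. Then $e^{A_2-A_1}$ is algebraic, a contradiction. ∎

For the rest of A.1, assume (A1)–(A3), (A4′) and one-shot equivalence. Let $\nu$ be the image under $\mathbf F$ of $\kappa(d\mathbf z_0\mid\mathbf c)\,d\mathbf c$, so that $P_e=\varphi_e(\mathbf c)\,\nu$. For $w\in\mathbb C^d$, let $\Phi(w)$ be the function $e\mapsto\varphi_e(w)$. By (A3),

$$|\varphi_e(w)|\le(2\pi\sigma_{\min}^2)^{-d/2}\exp\big(|\operatorname{Im}w|^2/2\sigma_{\min}^2\big).$$

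Thus $\Phi:\mathbb C^d\to L^2(\Pi)$ is entire of Gaussian growth.

**Lemma 3.** *There is a partial isometry $U:L^2(\Pi)\to L^2(\hat\Pi)$ that is isometric on the closed span of $\Phi(\mathbb C^d)$. Moreover, $U\Phi(w)$ has a version $E_{\hat e}(w)$ such that, for all $\hat e$ in a set $\Omega\subset\operatorname{supp}\hat\Pi$ of full measure, $E_{\hat e}$ is entire of Gaussian growth and*

$$\hat P_{\hat e}=E_{\hat e}(\mathbf c)\,\nu. \tag{1}$$

**Proof:** Dividing characteristic functions by that of the noise gives

$$\int P_e\otimes P_e\,d\Pi=\int\hat P_{\hat e}\otimes\hat P_{\hat e}\,d\hat\Pi .$$

The marginals agree and Gaussian densities are positive. Hence $\nu$, $\hat\nu$, and all $P_e$ and $\hat P_{\hat e}$ have the same null sets.

For $\nu(B)<\infty$, put $f_B(e)=P_e(B)$ and $\hat f_B(\hat e)=\hat P_{\hat e}(B)$. The display says that $\langle f_B,f_{B'}\rangle=\langle\hat f_B,\hat f_{B'}\rangle$. So $Uf_B=\hat f_B$ defines an isometry on the closed complex span $\mathcal H$ of the $f_B$. Set $U=0$ on $\mathcal H^\perp$.

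We have $f_B=\int_B\Phi(\mathbf c)\,d\nu$. Averaging over small balls of values of $\mathbf c$ shows that $\Phi(w)\in\mathcal H$ for real $w$. The identity theorem extends this to complex $w$.

Apply Lemma 1 to $U\Phi$ to obtain $E_{\hat e}$. Since $\hat f_B=\int_BU\Phi(\mathbf c)\,d\nu$, the functions $E_{\hat e}(\mathbf c)$ and $\varphi_{\hat e}(\hat{\mathbf c})\,d\hat\nu/d\nu$ have equal integrals over all rectangles with $\nu(B)<\infty$. They therefore agree $\nu\otimes\hat\Pi$-almost everywhere, and Fubini's theorem gives (1). ∎

By (1), each $E_{\hat e}$ is a probability density on $\mathbb R^d$. Because $U$ is injective on $\mathcal H$, the functions $E_{\hat e}$, $\hat e\in\Omega$, have no common zero in $\mathbb C^d$. For the same reason, for $w,\delta\in\mathbb C^d$ and $\beta\in\mathbb C$,

$$\partial_\delta E_{\hat e}(w)=\beta E_{\hat e}(w)\ \text{ on }\Omega\quad\Longrightarrow\quad\partial_\delta\log\varphi_e(w)=\beta\ \text{ on }\operatorname{supp}\Pi. \tag{2}$$

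Choose $\hat e_0,\dots,\hat e_r\in\Omega$ whose natural parameters form an affine basis of the affine hull of $\boldsymbol\lambda(\Omega)$. Let $\theta(\hat e)\in\mathbb R^r$ be the affine coordinates of $\boldsymbol\lambda(\hat e)$, with $\theta(\hat e_0)=0$. Write $E_j=E_{\hat e_j}$ and define

$$Z=\{w\in\mathbb C^d:E_0(w)\cdots E_r(w)=0\},\qquad O=\mathbb R^d\setminus Z,$$

$$G=\big(\log(E_j/E_0)\big)_{j=1}^r\ \text{ on }O,\qquad \hat Q=\big(\log(\varphi_{\hat e_j}/\varphi_{\hat e_0})\big)_{j=1}^r .$$

The map $\hat Q$ is polynomial. Computing $d\hat P_{\hat e}/d\hat P_{\hat e_0}$ in both sets of latent coordinates gives constants $\gamma(\hat e)$ such that

$$G(\mathbf c)=\hat Q(\hat{\mathbf c})\ \text{ a.s.},\qquad E_{\hat e}=E_0\exp\big(\theta(\hat e)\cdot G+\gamma(\hat e)\big)\ \text{ on }O. \tag{3}$$

The map $G$ continues analytically along every path in the connected set $\mathbb C^d\setminus Z$. Its derivative is single-valued and meromorphic on $\mathbb C^d$, and

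$$dE_{\hat e}/E_{\hat e}=dE_0/E_0+\theta(\hat e)\cdot dG. \tag{4}$$

In particular, no $E_{\hat e}$ vanishes outside $Z$. Let $V$ be the Zariski closure of $\hat Q(\mathbb C^{\hat d})$, an irreducible variety.

**Lemma 4.**

*(a) We have $G(O)\subset V$ and $\dim V=d\le\hat d$. For each proper algebraic subset $V'\subset V$, the points $w\in O$ with $DG(w)$ injective and $G(w)\notin V'$ form a dense open set.*

*(b) Suppose $Z\ne\emptyset$. Let $w_*$ be a smooth point of $Z$, and let $N(\hat e)$ be the order of vanishing of $E_{\hat e}$ along $Z$ near $w_*$. Then $N(\hat e)=N(\hat e_0)+\theta(\hat e)\cdot v$ for some $v\in\mathbb Z^r\setminus\{0\}$. At every point of $O$ there is a loop in $\mathbb C^d\setminus Z$ along which $G$ continues to $G+2\pi\mathrm i\,v$.*

**Proof:** (a) The inclusion follows from (3) by continuity. If $DG(w)\delta=0$, then (4) gives the premise of (2). By (A4′), this forces $\delta=0$ when $w$ lies outside a proper algebraic set. So $G$ has generic rank $d$, and $\dim V\ge d$.

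The dimension $q$ of $V$ is the generic rank of $\hat Q$, so $q\le\hat d$. Some $q$ coordinates of $\hat Q$ form a submersion almost everywhere, so their values at $\hat{\mathbf c}$ have a density on $\mathbb R^q$. By (3), these values lie in a smooth image of $O$, which is null if $q>d$. Thus $q=d$. Since $\dim V'<d$, the map $G$ cannot send an open set into $V'$.

(b) Put $v_j=N(\hat e_j)-N(\hat e_0)$. Taking residues in (4) gives the formula for $N$. Some $N(\hat e_j)$ is positive. Some $N(\hat e)$ is zero, because there is no common zero. Hence $v\neq0$. For the loop, travel to a point near $w_*$, circle $Z$ once, and return. ∎

**Lemma 5.** *If $Z=\emptyset$, there is a measurable map $\iota$ carrying $\hat\Pi$ to $\Pi$ with $\hat P_{\hat e}=P_{\iota(\hat e)}$ almost surely.*

**Proof:** Each $E_{\hat e}$ is zero-free. Applying (F1) on lines through the origin shows that it is the exponential of a polynomial of degree at most two. It is therefore a Gaussian density, with some precision matrix $\Gamma_{\hat e}$. We must show that $\Gamma_{\hat e}$ is diagonal.

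*Step 1: simultaneous diagonalization.* For $a,b\in\Omega$ and small $s,t$,

$$\int_{\mathbb R^d}E_0^{1-s-t}E_a^sE_b^t=\int_{\mathbb R^{\hat d}}\varphi_{\hat e_0}^{1-s-t}\varphi_a^s\varphi_b^t,$$

because both sides are the $\hat P_{\hat e_0}$-expectation of $(d\hat P_a/d\hat P_{\hat e_0})^s(d\hat P_b/d\hat P_{\hat e_0})^t$.

Put $A_a=\Gamma_{\hat e_0}^{-1/2}\Gamma_a\Gamma_{\hat e_0}^{-1/2}-I$. Each Gaussian integral equals $D(s,t)^{-1/2}$ times the exponential of a rational function. On the left, $D=\det(I+sA_a+tA_b)$. On the right, $D$ has the form $\prod_i(1+s\alpha_i+t\beta_i)$.

By Lemma 2, the ratio of these polynomials is constant on lines through the origin, so they are equal. At most $d$ pairs $(\alpha_i,\beta_i)$ are nonzero, and, padded with zeros, they give the eigenvalues of $sA_a+tA_b$. By (F2), all the $A_a$ commute. Thus $\Gamma_{\hat e}=C^\top D_{\hat e}C$ for one invertible $C$ and positive diagonal matrices $D_{\hat e}$.

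*Step 2: the axes agree.* We use fourth-order moments, as is done for linear mixtures by Hyvärinen & Hurri (2004). The isometry gives, for real $w,w'$,

$$\int\varphi_e(w)\varphi_e(w')\,d\Pi=\int E_{\hat e}(w)E_{\hat e}(w')\,d\hat\Pi. \tag{5}$$

Reweight $\Pi$ by $\varphi_e(0)^2$ and $\hat\Pi$ by $E_{\hat e}(0)^2$, and divide by their common mass. Let $\Lambda=\operatorname{diag}(\sigma_i^{-2})$ and $\Gamma$ be independent precision matrices drawn from these two laws. Taking $w'=-w$ in (5) gives

$$\mathbb E\,e^{-w^\top\Lambda w}=\mathbb E\,e^{-w^\top\Gamma w}.$$

Rescaling $w$ shows that $w^\top\Lambda w$ and $w^\top\Gamma w$ have the same law. So $\Gamma$ is bounded, and $\mathbb E\Gamma=\mathbb E\Lambda=:M$.

Put $S=M^{-1/2}\Lambda M^{-1/2}$ and $S'=M^{-1/2}\Gamma M^{-1/2}$. The values of $S$ are diagonal. The values of $S'$ commute with one another, because the orthogonal matrix $(\mathbb ED_{\hat e})^{1/2}CM^{-1/2}$ diagonalizes all of them.

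For symmetric $A,B$, the fully symmetrized tensors satisfy

$$3\langle\operatorname{Sym}(A\otimes A),\operatorname{Sym}(B\otimes B)\rangle=(\operatorname{tr}AB)^2+2\operatorname{tr}(ABAB)=(\operatorname{tr}AB)^2+2\operatorname{tr}(A^2B^2)-\|AB-BA\|^2,$$

in the Frobenius norm. Let $\eta=\operatorname{law}(S)-\operatorname{law}(S')$. Since $\int(w^\top Aw)^2d\eta(A)=0$ for all $w$, we have $\int\operatorname{Sym}(A\otimes A)\,d\eta=0$. Integrate the identity against $\eta\otimes\eta$. Commutators vanish within each family, so

$$0=\Big\|\int A\otimes A\,d\eta\Big\|^2+2\Big\|\int A^2\,d\eta\Big\|^2+2\,\mathbb E\|SS'-S'S\|^2 .$$

The first term must vanish. Hence $\mathbb E(S'_{ij})^2=\mathbb ES_{ij}^2=0$ for $i\ne j$, and $\Gamma$ is almost surely diagonal.

*Step 3: the mixing measure.* We now have $E_{\hat e}=\varphi_{\iota(\hat e)}$ almost surely. The map $\iota$ is measurable because the Taylor coefficients of $E_{\hat e}$ are.

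By (5), the measures $\varphi_e(0)^2\,\Pi(de)$ and $\varphi_e(0)^2\,\iota_*\hat\Pi(de)$, in the coordinates $\boldsymbol\lambda$, have equal finite Laplace transforms at every point $\mathbf T(w)+\mathbf T(w')$. These points cover an open subset of $\mathbb R^{2d}$. Uniqueness of Laplace transforms gives $\iota_*\hat\Pi=\Pi$, and (1) completes the proof. ∎

### A.2 Proof of Theorem 1

Note that $\partial_\delta\log\varphi_e(w)=\sum_i\delta_i(\lambda_{i1}+2w_i\lambda_{i2})$. If $\delta\ne0$, the real or imaginary part of this expression is a nonzero linear form in $\boldsymbol\lambda$. Hence (A4) implies (A4′), and also:

$(\ast)$ At every $w\in\mathbb C^d$, the premise of (2) forces $\delta=0$.

Suppose that $Z\neq\emptyset$, and take $w_*$, $N$ and $v$ from Lemma 4. Steps 1–3 derive a contradiction.

*Step 1: a zero produces a flow.* Choose $w_1\in O$ such that $DG(w_1)$ is injective and $G(w_1)$ is a smooth point of $V$. Then $G$ maps a complex neighborhood of $w_1$ biholomorphically onto a neighborhood of $G(w_1)$ in $V$.

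Let $p$ be a polynomial vanishing on $V$. Continuing $p\circ G=0$ along powers of the loop gives $p(G(w)+2\pi\mathrm i\,nv)=0$ for all integers $n$. Hence $G(w)+\ell v\in V$ for every $\ell\in\mathbb C$. For small $\ell$ and $w$ near $w_1$, define

$$\Psi_\ell(w)=G^{-1}(G(w)+\ell v),\qquad X=\partial_\ell\Psi_\ell\big|_{\ell=0}.$$

Then $DG\cdot X=v$. Thus $X\not\equiv0$, and $X$ is real at real points.

*Step 2: the flow is affine.* Fix a small real $t$ and write $\Psi=\Psi_{\mathrm it}$. By (3),

$$E_{\hat e}(\Psi(w))=R(w)\,e^{\mathrm it\,\theta(\hat e)\cdot v}E_{\hat e}(w),\qquad R=(E_0\circ\Psi)/E_0 .$$

Let $M_t$ be the unitary operator of multiplication by $e^{\mathrm it\,\theta\cdot v}$. Applying $U^*$ gives $\Phi\circ\Psi=RW$, where $W=U^*M_tU\Phi$ is entire of Gaussian growth.

Apply Lemma 1 to $W$. For almost every $e$, the identity $\varphi_e\circ\Psi=RW_e$ holds on a countable dense set near $w_1$, hence throughout that neighborhood. By (A4), we can choose $2d+1$ such environments $e_j$ with affinely independent natural parameters. Then

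$$\exp\langle\boldsymbol\lambda(e_j)-\boldsymbol\lambda(e_0),\mathbf T(\Psi)\rangle=\text{const}\cdot W_{e_j}/W_{e_0},\qquad 1\le j\le 2d. \tag{6}$$

Restrict to a complex line through $w_1$, and let $f$ be a coordinate of $\Psi$ on it. By (6), both $f'$ and $(f^2)'$ are linear combinations of the logarithmic derivatives $W_{e_j}'/W_{e_j}$. They therefore extend meromorphically to the line, with at most simple poles.

If $f$ is nonconstant, then $f=(f^2)'/(2f')$ also extends meromorphically. A pole of $f$ would give $f'$ a multiple pole. So $f$ is entire in either case.

By (F1) and (6), both $f$ and $f^2$ are polynomials of degree at most two. Hence $f$ is affine. This holds on every line through $w_1$, so $\Psi_{\mathrm it}$ is affine. Differentiating in $t$ shows that $X$ is a real affine vector field. The identity $DG\cdot X=v$ now extends to $\mathbb C^d\setminus Z$.

*Step 3: positivity excludes the zero.* Choose $\hat e_*\in\Omega$ with $E_{\hat e_*}(w_*)\ne0$, and put $f_{\hat e}=E_{\hat e}/E_{\hat e_*}$ near $w_*$. By (4) and Lemma 4(b),

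$$\partial_Xf_{\hat e}=N(\hat e)f_{\hat e}. \tag{7}$$

For every $\hat e$, the right side vanishes on $Z$ near $w_*$. By $(\ast)$, so does $X$.

A nonzero real affine field that vanishes on a piece of hypersurface has the form $X(w)=l(w)\delta$, with $l$ a nonconstant real affine function and $\delta\ne0$. Thus $Z=\{l=0\}$ near $w_*$. By the identity theorem, $E_{\hat e}=l^{N(\hat e)}\tilde E_{\hat e}$, where $\tilde E_{\hat e}$ is entire and not identically zero on this hyperplane. It is then nonzero at some real point of the hyperplane. Since $E_{\hat e}\ge0$ on $\mathbb R^d$, every $N(\hat e)$ is even.

By (7), $\partial_\delta f_{\hat e}=N(\hat e)f_{\hat e}/l$. This vanishes at $w_*$ both when $N(\hat e)=0$ and when $N(\hat e)\ge2$. So $(\ast)$ gives $\delta=0$, a contradiction.

*Step 4: the coordinates.* We have shown that $Z=\emptyset$, so Lemma 5 applies. The rest is the labeled argument of Khemakhem et al. (2020) and Sorrenson et al. (2020).

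Choose $2d+1$ environments $\hat e$ with $\hat P_{\hat e}=P_{\iota(\hat e)}$ and affinely independent $\boldsymbol\lambda(\iota(\hat e))$. Their log-likelihood ratios express $\mathbf T(\mathbf c)$ as an affine function of $\mathbf T(\hat{\mathbf c})$. Thus $c_i=p_i(\hat{\mathbf c})$ and $c_i^2=\tilde p_i(\hat{\mathbf c})$ almost surely, for polynomials of degree at most two without cross terms.

Since $\hat{\mathbf c}$ has a positive density, $p_i^2=\tilde p_i$ identically. So $p_i$ is affine and involves at most one coordinate. Since $\mathbf c$ has a density, the $p_i$ are nonconstant and involve distinct coordinates. This proves part 1 and the formula for $\iota$.

Almost every log-ratio $\log(\varphi_{\hat e}/\varphi_{\hat e'})$ is now a polynomial in the selected coordinates alone, which proves part 2. Once the other parameters are fixed, $\iota$ is a homeomorphism, so it maps one support onto the other. Continuity in total variation extends $\hat P_{\hat e}=P_{\iota(\hat e)}$ to the whole support, which proves part 3. ∎

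### A.3 Proof of Corollary 1

Part 3 of Theorem 1 gives label equivalence, hence equality of all $k$-shot laws. Both latent descriptions yield the same noiseless trajectory, so $\hat{\mathbf g}(\hat{\mathbf z}_t)=\mathbf g(\mathbf z_t)$. Substitute $\hat{\mathbf z}_t=\psi(\mathbf z_t)$ and part 1 into the two transition equations. ∎

### A.4 Proof of Theorem 2

Lemma 4(a) gives $\hat d=d$. By Lemma 5, it suffices to show that $Z=\emptyset$. Suppose otherwise, and take $v$ from Lemma 4(b).

*Step 1: one density computed in two ways.* Define the polynomial map $Q$ from $\operatorname{supp}\Pi$ just as $\hat Q$ was defined from $\Omega$. By (A4′), it has generic rank $d$. For $w,w'\in O$,

$$Q(w)=Q(w')\iff\Phi(w)\propto\Phi(w')\iff U\Phi(w)\propto U\Phi(w')\iff G(w)=G(w'). \tag{8}$$

For the last equivalence, proportionality says by (3) that $\theta\cdot(G(w)-G(w'))$ is almost surely constant. It is then constant on $\operatorname{supp}\hat\Pi$, which contains $\hat e_0,\dots,\hat e_r$.

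By Lemma 4(a), choose $w_1\in O$ with $DG(w_1)$ injective, such that $Q(w_1)$ and $G(w_1)$ avoid the exceptional sets of (F3) for $Q$ and $\hat Q$ respectively. Choose a real linear map $K:\mathbb R^r\to\mathbb R^d$ with $K\,DG(w_1)$ invertible and $\bar v:=Kv\ne0$. Then $K$ is injective on $V$ near $G(w_1)$. Put $H=KG$ and $J=\det D(K\hat Q)$.

For $w$ in a small real ball $B$ around $w_1$, (F3) describes the real fibers as

$$Q^{-1}(Q(w))=\{s_j(w)\}_j,\qquad\hat Q^{-1}(G(w))=\{\xi_i(H(w))\}_i .$$

Each list is finite and consists of real analytic, algebraic diffeomorphisms onto disjoint sets. The $\xi_i$ are local inverses of $K\hat Q$, and by (3) there is at least one. Define

$$m(t)=\sum_i\frac{\varphi_{\hat e_0}(\xi_i(t))}{|J(\xi_i(t))|},\qquad t\in H(B).$$

For Borel $B'\subset B$, the events $Q(\mathbf c)\in Q(B')$ and $\hat Q(\hat{\mathbf c})\in G(B')$ coincide almost surely, by (3) and (8). Under $\hat P_{\hat e_0}$, the variables $\mathbf c$ and $\hat{\mathbf c}$ have densities $E_0$ and $\varphi_{\hat e_0}$. Changing variables gives, with constant signs,

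$$m\circ H=\tilde m:=\sum_j\pm\frac{(E_0\circ s_j)\det Ds_j}{\det DH}\quad\text{on }B. \tag{9}$$

*Step 2: $m$ is an exponential polynomial along $\bar v$.* The algebraic germs $s_j$ continue, with finitely many branches, along every path avoiding some algebraic hypersurface. Move $w_1$ slightly and perturb the loop of Lemma 4(b) to avoid that hypersurface. Some power $n\ge1$ of the loop then fixes every $s_j$. Since $E_0$ and $DH$ are single-valued, this power fixes $\tilde m$, while it sends $H$ to $H+2\pi\mathrm i\,n\bar v$.

The coordinates of the $\xi_i$ generate a finite extension of the field $\mathbb C(t)$, closed under differentiation. Every derivative $\partial_{\bar v}^jm$ lies in the span of the functions $\varphi_{\hat e_0}\circ\xi_i$ over this extension. So there are finitely many polynomials $p_j$, not all zero, with $\sum_jp_j\,\partial_{\bar v}^jm=0$.

The vector field $Y=(DH)^{-1}\bar v$ is single-valued and meromorphic on $\mathbb C^d$. By (9), $\sum_jp_j(H)\,\partial_Y^j\tilde m=0$. Continue this identity repeatedly along the $n$-th power of the loop. We obtain

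$$\sum_jp_j(t+\ell\bar v)\,\partial_{\bar v}^jm(t)=0$$

for all $\ell\in2\pi\mathrm i\,n\mathbb Z$, hence for all $\ell\in\mathbb C$.

Take the coefficient of the highest power of $\ell$ that occurs in any $p_j(t+\ell\bar v)$. This gives $\sum_jp_j^*\,\partial_{\bar v}^jm=0$, where the polynomials $p_j^*$ are constant along $\bar v$ and not all zero. Choose $t_1\in H(B)$ at which they do not all vanish. Then $\ell\mapsto m(t_1+\ell\bar v)$ solves a nontrivial linear differential equation with constant coefficients. Near $\ell=0$, it is therefore a finite sum of polynomials times exponentials $e^{\omega\ell}$.

*Step 3: contradiction.* Regard $\xi_i$ as a function of $\ell$ along this line, and put

$$A_i=\log\varphi_{\hat e_0}(\xi_i),\qquad I=\{i:A_i-A_1\text{ is constant}\},\qquad b=\sum_{i\in I}\frac{e^{A_i-A_1}}{|J(\xi_i)|}.$$

The functions $A_i$ and $b$ are algebraic. When exponents differing by constants are grouped, $b>0$ is the coefficient of $e^{A_1}$ in $m$. By Step 2 and Lemma 2, $A_1$ is affine in $\ell$ and $b$ is a polynomial.

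Each $\xi_i$, $i\in I$, solves the real analytic equation $\xi'=D(K\hat Q)(\xi)^{-1}\bar v$ on $\{J\ne0\}$. The identities for $A_i$ and $b$ persist on the maximal common interval of existence. On bounded parts of this interval, $A_i$ is bounded, so $\xi_i$ is bounded. Also $b$ is bounded there, so $|J(\xi_i)|$ stays away from zero. The solutions thus remain in a compact subset of $\{J\ne0\}$ for bounded $\ell$, and so exist for all real $\ell$.

An affine function on $\mathbb R$ that is bounded above is constant. Hence $A_1$ is constant and $\xi_1$ is bounded on $\mathbb R$. This contradicts $K\hat Q(\xi_1(\ell))=t_1+\ell\bar v$ with $\bar v\ne0$. ∎

### A.5 Proof of Corollary 2 and Proposition 1

We use a measure-preserving construction in the manner of Hyvärinen & Pajunen (1999). Let $p$ be a smooth positive density on $\mathbb R^d$, and let $Q$ be a polynomial map of generic rank $q<d$.

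Near a point of rank $q$, choose coordinates in which $Q$ depends only on the first $q$ coordinates. Replace the last coordinate by the integral of the density along it, so that $p(\mathbf c)\,d\mathbf c$ becomes Lebesgue measure. Let $h$ reflect a small cube in this last coordinate and fix all other points. Then $h$ is a Borel involution that preserves $Q$ and the measure $p(\mathbf c)\,d\mathbf c$. It is not almost everywhere equal to an affine map.

Define a competitor by

$$\hat\Pi=\Pi,\qquad\hat{\mathbf g}=\mathbf g,\qquad\hat{\mathcal F}(\cdot\,;\hat{\mathbf c})=\mathcal F(\cdot\,;h(\hat{\mathbf c})),\qquad\hat\kappa(\cdot\mid\hat{\mathbf c})=\kappa(\cdot\mid h(\hat{\mathbf c})).$$

Then $\hat{\mathbf c}=h(\mathbf c)$, so part 1 of Theorem 1 fails for this competitor.

For Proposition 1, take $Q$ constant and $p=\int\varphi_e\,d\Pi$, which is smooth by (A3). The two models are zero-shot equivalent.

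For Corollary 2, identifiability from one shot implies identifiability from labels, since label-equivalent models are one-shot equivalent. Conversely, suppose that $\mathbf c$ is identifiable from labels. If (A4′) failed, we could take $Q$ as in A.4 and $p=\varphi_{e_0}$ with $e_0\in\operatorname{supp}\Pi$. Every ratio $\varphi_e/\varphi_{e_0}$ with $e\in\operatorname{supp}\Pi$ is a function of $Q$, so $h$ would preserve the law of $\mathbf c$ in each such environment. The competitor would be label-equivalent, a contradiction. Thus (A4′) holds. By Theorem 2, every one-shot equivalent competitor with $\hat d=d$ is label-equivalent, so $\mathbf c$ is identifiable from one shot. ∎

### A.6 Proof of Proposition 2

We use the log-convexity behind Tweedie's formula (Efron, 2011). Fix $i$. For integers $n\ge1$, the function

$$f_n(\mathbf u)=\log\mathbb E\Big[\mathbf 1\{c_i>n\}\exp\Big(\frac{2\langle\mathbf u,\mathbf y\rangle-|\mathbf y|^2}{2s^2}\Big)\Big]$$

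is finite and convex. By Bayes' rule, it differs almost everywhere from $\log\mathbb P(c_i>n\mid\mathbf u)$ by a finite function that does not depend on $n$. Gaussian tail asymptotics give

$$n^{-2}f_n(\mathbf u)\longrightarrow-\frac1{2\sigma_i^2(\mathbf u)}\quad\text{for almost every }\mathbf u.$$

Finite convex functions on a Euclidean space that converge to finite limits on a dense set converge everywhere to a finite convex function (Rockafellar, 1970, Theorem 10.8). Here the limit is bounded above by zero, so it is constant. Hence $\sigma_i$ is constant almost everywhere. ∎
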